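# SUBGRADIENTS AT NEARBY POINTS CAN APPROXIMATE EVERY AFFINE MINORANT OF A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Taylor's formula recovers the directional derivative of a lower semicontinuous convex function $h$ at $y$ from subgradients $s$ at nearby points $v$, under the side condition that $s(v-y)$ be small. It is shown that every infinite-dimensional real Banach space $E$ carries a densely defined $h$ with the following property: the affine functions supporting $h$ at points of any one ball approximate every continuous affine minorant of $h$, uniformly on compact sets. For this $h$, relaxing the side condition to $|s(v-y)|<m$ produces the largest error which the subgradient inequality permits.**

**If $E$ is also separable, or more generally weakly compactly generated, the subdifferential of $h$ can be made dense in $E\times E^*$ for the product of the norm and bounded weak\* topologies. Under Martin's Maximum this can be done on every Banach space of density $\aleph_1$. Under Jensen's principle $\diamondsuit$ there is a space of that density on which it cannot.**

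Throughout, $E$ is a real Banach space and $h:E\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. We call $h$ *densely defined* if $\operatorname{dom}h=\{h<\infty\}$ is dense. We give the space of continuous affine functions on $E$ the topology of uniform convergence on compact sets. On $E^*$ this is the bounded weak\* topology $bw^*$, and the dual of $(E^*,bw^*)$ is $E$. The linear part of an affine function $a$ is denoted by $\dot a$.

Let $M(h)$ be the set of continuous affine $a\le h$. If $p\in M(h)$ and $p(v)=h(v)$, we say that $p$ *supports* $h$ at $v$. The pairs $(v,\dot p)$ which arise in this way form the subdifferential $\partial h\subset E\times E^*$.

Taylor [14, Corollary 1] proved that for $y\in\operatorname{dom}h$ and $u\ne0$ the one-sided directional derivative is given by

$$h'(y;u)=\lim_{\varepsilon\to0}\ \sup\{s(u):(v,s)\in\partial h,\ \|v-y\|<\varepsilon,\ |s(v-y)|<\varepsilon\}.\tag{1}$$

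Borwein [2] later derived extensions from Ekeland's principle. One would like to know how much of (1) survives when the side condition $|s(v-y)|<\varepsilon$ is weakened or removed. This is closely tied to the size of the norm $\times$ weak\* closure of $\partial h$.

The nearest earlier result we know is that of Borwein, Fitzpatrick and Girgensohn [3]: on every infinite-dimensional Banach space some subdifferential fails to be norm $\times\,bw^*$ closed. Their function has its domain in a separable subspace, and they exhibit a limit point outside the graph. The model for it is

$$h(x)=\max\Big\{1+x_1,\ \sup_{n\ge2}\sqrt n\,x_n\Big\}\quad\text{on }\ell_2$$

(see [4, Example 3.5]), for which (1) without the side condition is already wrong at the origin. In the other direction, Voisei showed that $\partial h$ is norm $\times$ weak\* closed when $\operatorname{dom}h$ has interior points; see [4, Corollary 3.4].

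We shall show that the failure can be total, and can occur at all points at once. Call $h$ *diffuse* if, given $y\in\operatorname{dom}h$, $a\in M(h)$, a compact $K\subset E$ and $\varepsilon>0$, there are a point $v$ and a function $p$ supporting $h$ at $v$ such that

$$\|v-y\|<\varepsilon,\qquad |h(v)-h(y)|<\varepsilon,\qquad |p-a|<\varepsilon\ \text{ on }K.\tag{2}$$

No relation between $a$ and $y$ is assumed. Nothing outside $M(h)$ could be approximated in this way, since $M(h)$ is closed.

Theorem 1 gives a densely defined diffuse function on every infinite-dimensional Banach space, and Corollary 1 computes what becomes of (1) for it. Theorem 2 improves "not closed" in [3] to "dense" for a large class of spaces. Theorem 3 shows, under $\diamondsuit$, that some restriction on the space is then necessary.

We begin with a substitute for a biorthogonal system which is available in every space. An infinite family $(e_\gamma)_{\gamma\in\Gamma}$ in $E^*$ will be called a *one-sided system* if it has the following properties.

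(S1) $(e_\gamma(x))\in c_0(\Gamma)$ for every $x\in E$.

(S2) The set $D$ of those $x$ for which $\{\gamma:e_\gamma(x)>0\}$ is finite is dense in $E$.

(S3) For some $N$ there are vectors $x_\gamma,z_\gamma$ of norm at most $N$ with

$$e_\gamma(x_\gamma)=1,\qquad e_\gamma(z_\gamma)=-1,\qquad e_\beta(x_\gamma)\le0,\quad e_\beta(z_\gamma)\le0\quad(\beta\ne\gamma).$$

By (S1) the family is bounded. Hence, for $K$ compact and $\eta>0$, all but finitely many $\gamma$ satisfy $|e_\gamma|<\eta$ on $K$.

Recall that a biorthogonal system $(w_\gamma,f_\gamma)$ is *fundamental* if the $w_\gamma$ span a dense subspace, and *bounded* if $\sup\|w_\gamma\|\,\|f_\gamma\|<\infty$. Every weakly compactly generated Banach space, in particular every separable or reflexive one, has a bounded fundamental biorthogonal system [5].

LEMMA 1. (a) *If a quotient of $E$ has a bounded fundamental biorthogonal system indexed by an infinite set $\Gamma$, then $E$ has a one-sided system indexed by $\Gamma$.*

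(b) *Every infinite-dimensional Banach space has a countable one-sided system.*

*Proof.* (a) Let $q$ be the quotient map, and normalize so that $\|f_\gamma\|=1$. Put $e_\gamma=f_\gamma\circ q$, choose a bounded family $x_\gamma$ with $qx_\gamma=w_\gamma$, and put $z_\gamma=-x_\gamma$. Then (S3) holds. On the dense subspace $q^{-1}(\operatorname{span}\{w_\gamma\})$ the family $(e_\gamma(x))$ is finitely supported. This gives (S1) and (S2).

(b) Suppose first that every weak\* null sequence in $E^*$ is weakly null. By (a) it is enough to find a separable infinite-dimensional quotient of $E$. If $E$ is reflexive, the dual of any separable infinite-dimensional closed subspace of $E^*$ is one. If not, $E^*$ is nonreflexive and weakly sequentially complete, so it contains $\ell_1$ by Rosenthal's theorem. A Banach space whose dual contains $\ell_1$ has a separable infinite-dimensional quotient (see [6] and [8]).

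In the remaining case there are, after passing to a subsequence and rescaling, a weak\* null sequence $(e_n)$ in $E^*$ and $\varphi\in E^{**}$ with $\varphi(e_n)=1$ for all $n$. A weak\* null sequence bounded away from zero in norm contains a basic sequence [1, §1.5]. So we may suppose that, for some $L$,

$$|c_n|\le L\,\Big\|\sum_m c_me_m\Big\|\qquad(c\in\ell_1,\ n\ge1).$$

Define $T:E\to c_0$ by $Tx=(e_m(x))$, and put $R=\|\varphi\|+2L$. Fix $n$. If $c\in\ell_1$ and $c_m\ge0$ for $m\ne n$, then

$$\|c\|_1\le\sum_m c_m+2|c_n|=\varphi(T^*c)+2|c_n|\le R\,\|T^*c\|.\tag{3}$$

Let $Q=\{q\in c_0:q\ge0,\ q_n=0\}$ and let $B$ be the closed unit ball of $E$. We claim that every $t\in c_0$ lies in the closure of $T(R\|t\|B)+Q$. Otherwise there is $c\in\ell_1$ whose infimum on this convex set exceeds $c(t)$. The infimum is then finite, so $c_m\ge0$ for $m\ne n$. By (3),

$$c(t)<-R\|t\|\,\|T^*c\|\le-\|t\|\,\|c\|_1,$$

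which is impossible.

Apply the claim to successive remainders, at least halving the norm each time, and sum. Since $Q$ is a closed convex cone, we get $x\in E$ with $t-Tx\in Q$ and $\|x\|\le 2R\|t\|$. That is,

$$\|x\|\le2R\|t\|,\qquad e_n(x)=t_n,\qquad e_m(x)\le t_m\ \text{ for all }m.\tag{4}$$

Taking for $t$ the $n$th unit vector and its negative, we obtain (S3). Next, given $w\in E$, take $t_m=0$ for $m\le n$ and $t_m=-e_m(w)$ for $m>n$. The vector $x$ in (4) satisfies $w+x\in D$, and $\|t\|\to0$ as $n\to\infty$. This proves (S2). Finally (S1) holds because $(e_n)$ is weak\* null. ∎

Call a nonempty set of continuous affine functions *stable* if it is closed under rational convex combinations and under subtraction of positive rational constants. The next lemma is a standard form of the separation theorem.

LEMMA 2. *If $A$ is stable and $h=\sup A$ is proper, then $A$ is dense in $M(h)$.*

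*Proof.* The closure of $A$ is convex. If it omits $a\in M(h)$, there is a functional $\Lambda(b)=\dot b(x)+tb(0)$, with $x\in E$ and $t$ real, such that $\Lambda(a)>\sup\Lambda(A)$. Stability forces $t\ge0$. Evaluation at a point of $\operatorname{dom}h$ is bounded above on $A$. Adding a small positive multiple of it to $\Lambda$, we may therefore suppose $t>0$. Then $\Lambda(b)=t\,b(x/t)$, and so $a(x/t)>h(x/t)$, a contradiction. ∎

LEMMA 3. *Suppose $E$ has a one-sided system of cardinality $\kappa$. Let $g$ be a finite continuous convex function on $E$ which is the supremum of at most $\kappa$ continuous affine functions. Then there is a densely defined diffuse function $h\ge g$.*

*Proof.* Divide the index set $\Gamma$ into disjoint sets $\Gamma_1,\Gamma_2,\dots$, each of cardinality $\kappa$. Write $e_\gamma^+=\max\{e_\gamma,0\}$ and

$$\sigma_k=\sum_{\gamma\in\Gamma_k}e_\gamma^+ .$$

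We construct stable sets $A_0\subset A_1\subset\cdots$ of cardinality at most $\kappa$, beginning with one whose supremum is $g$. Given $A_{k-1}$, choose a map $\gamma\mapsto a_\gamma$ of $\Gamma_k$ onto $A_{k-1}$ which takes each value infinitely often. Let $A_k$ be the smallest stable set containing all the functions $b+\sum_{\gamma\in I}e_\gamma$, where $I\subset\Gamma_k$ is finite (possibly empty) and

$$b\in A_{k-1}\cup\{a_\beta+ke_\beta:\beta\in\Gamma_k\}.$$

The functions $h_k=\sup A_k$ then satisfy $h_0=g$ and

$$h_k=\max\Big\{h_{k-1},\ \sup_{\beta\in\Gamma_k}(a_\beta+ke_\beta)\Big\}+\sigma_k.\tag{5}$$

Since $a_\beta\le h_{k-1}$ for $\beta\in\Gamma_k$, it follows that

$$h_{k-1}+\sigma_k\le h_k\le h_{k-1}+(k+1)\sigma_k.\tag{6}$$

Put $A=\bigcup A_k$ and $h=\sup A=\sup h_k$. This function is convex and lower semicontinuous, and $h\ge g$. The right side of (6) shows that $h$ is finite on the dense set $D$. The left side shows that

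$$\sum_{\gamma\in\Gamma}e_\gamma^+(y)<\infty\qquad(y\in\operatorname{dom}h).\tag{7}$$

It remains to prove (2). Fix $y$, $a$, $K$ and $\varepsilon$. By Lemma 2 we may suppose $a\in A$. We shall move $y$ slightly so that almost all the $e_\beta$ become nonpositive, and then make one of them positive again.

Put $r=h(y)+\varepsilon/2$. Choose $\theta\in(0,1)$ so near $1$ that

$$(1-\theta)(\|y\|+1)<\varepsilon\quad\text{and}\quad\theta h(y)+(1-\theta)g(0)<r.$$

By the continuity of $g$ there is $\delta\in(0,1)$ such that

$$\theta h(y)+(1-\theta)g(w)<r\qquad(\|w\|\le\delta).\tag{8}$$

By (7) and (S3) there is a finite $F\subset\Gamma$ for which

$$z=\sum_{\gamma\notin F}e_\gamma^+(y)\,z_\gamma$$

has norm at most $(1-\theta)\delta/2$. Put $y_1=\theta(y+z)$. From (S3) we get

$$e_\beta(z)\le0\quad(\beta\in\Gamma),\qquad e_\beta(y_1)\le0\quad(\beta\notin F).\tag{9}$$

We have $y_1=\theta y+(1-\theta)w_0$, where $w_0=\theta z/(1-\theta)$ has norm at most $\delta/2$. All the $\sigma_j$ vanish at $w_0$, so $h(w_0)=g(w_0)$ by (6). Convexity and (8) give $a(y_1)\le h(y_1)<r$.

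Now choose $k>N\|\dot a\|$ so large that $a\in A_{k-1}$, that $F\subset\Gamma_1\cup\dots\cup\Gamma_{k-1}$, and that

$$\frac{r-a(y_1)+\varepsilon}{k-N\|\dot a\|}<\min\Big\{\frac\varepsilon2,\ \frac{(1-\theta)\delta}{2N}\Big\}.\tag{10}$$

Infinitely many $\gamma\in\Gamma_k$ have $a_\gamma=a$. Choose one with $(k+1)|e_\gamma|<\varepsilon$ on $K\cup\{y_1\}$, and put

$$p=a+(k+1)e_\gamma,\qquad \tau=\frac{r-a(y_1)-ke_\gamma(y_1)}{k+\dot a(x_\gamma)},\qquad v=y_1+\tau x_\gamma.$$

Then $p\in A_k$, so $p\le h$, and $|p-a|<\varepsilon$ on $K$. Since $-\varepsilon<ke_\gamma(y_1)\le0$, the number $\tau$ is positive and at most the left side of (10). It was chosen so that

$$a(v)+ke_\gamma(v)=r.\tag{11}$$

Write $v=\theta y+(1-\theta)w$, where $w=w_0+\tau x_\gamma/(1-\theta)$. By (10), $\|w\|\le\delta$, and hence $\|v-y\|<\varepsilon$. By (9) and (S3), $e_\beta(w)\le0$ for every $\beta\ne\gamma$. So $\sigma_j(w)=0$ for $j<k$, and $h_{k-1}(w)=g(w)$. Convexity and (8) now give

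$$h_{k-1}(v)<r.\tag{12}$$

In particular $a(v)<r$, so $e_\gamma(v)>0$ by (11). Also $e_\gamma(v)\le\tau<\varepsilon/2$.

For $\beta\notin F\cup\{\gamma\}$ we have $e_\beta(v)\le0$. Therefore $\sigma_k(v)=e_\gamma(v)$, and $\sigma_j(v)=0$ for $j>k$. Moreover, by (12),

$$a_\beta(v)+ke_\beta(v)\le h_{k-1}(v)<r\qquad(\beta\in\Gamma_k,\ \beta\ne\gamma).$$

From (5), (6) and (11) we conclude that

$$h(v)=h_k(v)=r+e_\gamma(v)=p(v).$$

Thus $p$ supports $h$ at $v$, and $h(y)<h(v)<h(y)+\varepsilon$. ∎

THEOREM 1. *Every infinite-dimensional real Banach space carries a densely defined diffuse function $h$. One may require $h\ge g$, where $g$ is any given finite continuous convex function which is the supremum of countably many continuous affine functions.*

*Proof.* Combine Lemma 1(b) with Lemma 3. ∎

We now return to (1). For $y\in\operatorname{dom}h$, $u\ne0$ and $0<m\le\infty$, put

$$T_m(y;u)=\lim_{\varepsilon\to0}\ \sup\{s(u):(v,s)\in\partial h,\ \|v-y\|<\varepsilon,\ |s(v-y)|<m\}.$$

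Thus $T_\infty$ is the right side of (1) with the side condition removed. Let $q(t)=[h(y+tu)-h(y)]/t$, which is nondecreasing for $t>0$, and put

$$h'_m(y;u)=\inf_{t>0}\Big(q(t)+\frac mt\Big)\quad(m<\infty),\qquad h'_\infty(y;u)=\sup_{t>0}q(t).$$

For every $h$ we have

$$h'(y;u)\le T_m(y;u)\le h'_m(y;u).\tag{13}$$

The first inequality follows from (1). The second follows from the subgradient inequality

$$ts(u)\le h(y+tu)-h(v)+s(v-y),$$

using lower semicontinuity at $y$ if $m<\infty$, and letting $t\to\infty$ if $m=\infty$.

COROLLARY 1. *If $h$ is diffuse, then for all $y\in\operatorname{dom}h$, $u\ne0$ and $0<m\le\infty$,*

$$T_m(y;u)=h'_m(y;u).\tag{14}$$

*This remains true if the condition $|h(v)-h(y)|<\varepsilon$ is added to the definition of $T_m$. The common value exceeds $h'(y;u)$ whenever $h'(y;u)<h'_\infty(y;u)$.*

*Proof.* Let $m<\infty$. We use the classical formula for the support function of the $m$-subdifferential [16, Theorem 2.4.11]:

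$$h'_m(y;u)=\sup\{\dot a(u):a\in M(h),\ h(y)-a(y)\le m\}.$$

Some $a_0\in M(h)$ has $h(y)-a_0(y)<m$. So $h'_m(y;u)>-\infty$. Taking convex combinations with $a_0$, we also see that the supremum is unchanged if we require $h(y)-a(y)<m$.

For such an $a$, apply (2) with $K=\{y,y+u\}$ and put $s=\dot p$. Then $s(u)$ is within $2\varepsilon$ of $\dot a(u)$. The number $s(v-y)=h(v)-p(y)$ is within $2\varepsilon$ of $h(y)-a(y)\in[0,m)$. Letting $\varepsilon\to0$ gives $T_m(y;u)\ge\dot a(u)$, with or without the added condition. Together with (13), this proves (14) for finite $m$.

For $t_0>0$ and $1\le m<\infty$, considering $t\ge t_0$ and $t<t_0$ separately gives

$$h'_m(y;u)\ge\min\{q(t_0),\ h'_1(y;u)+(m-1)/t_0\}.$$

So $h'_m\to h'_\infty$ as $m\to\infty$. Since $T_\infty\ge T_m$, we get (14) for $m=\infty$.

The last assertion is clear if $m=\infty$ or $h'(y;u)=-\infty$. Otherwise choose $t_0$ with $q(t_0)>h'(y;u)$ and use

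$$h'_m(y;u)\ge\min\{q(t_0),\ h'(y;u)+m/t_0\}.\qquad∎$$

For example, take $g=f^2$ in Theorem 1, where $0\ne f\in E^*$. Fix any $y\in\operatorname{dom}h$. The directions $u\in\operatorname{dom}h-y$ with $f(u)\ne0$ are dense in $E$. For each of them $h'(y;u)<\infty$, whereas $T_\infty(y;u)=\infty$ and $T_m(y;u)>h'(y;u)$ for every $m>0$. So in no infinite-dimensional space can the side condition be replaced by a fixed bound, however small, even if $h(v)\to h(y)$ is required as well.

Taylor's main lemma [14, Lemma 1] separates a set $X$ from a convex set by a hyperplane which supports the convex set near a prescribed point. It assumes an inequality linking that point to $X$. For our epigraphs and compact convex $X$, no such link is needed.

COROLLARY 2. *Let $h$ be densely defined and diffuse, let $z$ be a point of its graph, and let $X\subset E\times\mathbb R$ be a nonempty compact convex set disjoint from its epigraph $C$. Then there are hyperplanes which support $C$ at points arbitrarily near $z$ and have $X$ strictly on the other side. In particular, for every nonempty open $U\subset E$, the function $h$ is the supremum on all of $E$ of the affine functions supporting it at points of $U$.*

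*Proof.* Some closed hyperplane strictly separates $C$ from $X$. It is not vertical, because $\operatorname{dom}h$ is dense. Hence there are $a\in M(h)$ and $\eta>0$ with $a(x)\ge t+\eta$ for all $(x,t)\in X$. Apply (2) with $z=(y,h(y))$, with $K$ the projection of $X$ on $E$, and with $\varepsilon<\eta$. For the last statement, take $y\in U\cap\operatorname{dom}h$ and let $X$ be a single point. ∎

THEOREM 2. *Let $E$ be an infinite-dimensional real Banach space satisfying one of the following conditions.*

(i) *Countably many elements of $E^*$ separate the points of $E$.*

(ii) *Some quotient of $E$ has a bounded fundamental biorthogonal system whose cardinality is the density character of $E$.*

*Then there is a diffuse $h$ on $E$ such that $\partial h$ is norm $\times\,bw^*$ dense in $E\times E^*$. In particular this holds if $E$ is weakly compactly generated.*

*Proof.* In either case Lemma 1 gives a one-sided system of some cardinality $\kappa$ such that at most $\kappa$ functionals separate the points of $E$. Let $S$ be the rational linear span of these functionals. Its $bw^*$ closure is a linear subspace annihilated by no nonzero vector of $E$, so it is all of $E^*$. Put

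$$g(x)=\sup_{s\in S}\big(s(x)-\|s\|^2\big).$$

Then $0\le g(x)\le\|x\|^2/4$, so $g$ is continuous. Let $h\ge g$ be given by Lemma 3.

For $s\in S$ we have $s-\|s\|^2\in M(h)$. By (2), applied to compact sets containing $0$, the closure of $\partial h$ contains $\operatorname{dom}h\times S$. This set is dense in $E\times E^*$. The last assertion follows from (ii) and [5]. ∎

For this function $T_\infty(y;u)=\infty$ for *every* $y\in\operatorname{dom}h$ and *every* $u\ne0$. By Corollary 1, each $T_m$ then exceeds $h'(y;u)$ unless the latter is $+\infty$.

In view of Theorem 1 one might expect the conclusion of Theorem 2 to hold in all infinite-dimensional spaces. Our last theorem shows that this cannot be proved in ZFC, if ZFC is consistent.

An ordinal is identified with the set of its predecessors. We use $\diamondsuit$ in the following standard equivalent form (see [7] for the principle and its consistency). There are sets $D_\alpha\subset\alpha\times\alpha^{<\omega}$, for $\alpha<\omega_1$, such that for every $Z\subset\omega_1\times\omega_1^{<\omega}$ the equation $Z\cap(\alpha\times\alpha^{<\omega})=D_\alpha$ holds for a stationary set of $\alpha$.

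THEOREM 3. *Assume $\diamondsuit$. There is a Banach space $E$ of density $\aleph_1$ with the following property. For every proper lower semicontinuous convex $h$ on $E$ there are an open ball $U$ and a vector $u\ne0$ such that $s(u)=0$ whenever $(v,s)\in\partial h$ and $v\in U$. Consequently no such $\partial h$ is norm $\times$ weak\* dense in $E\times E^*$.*

*Proof.* We define a topology on $\Omega=\omega_1$ by recursion on its initial segments. Each segment will be a Hausdorff space with a base of compact open sets, and an open subspace of all later segments. At limit stages we take the union. Points not of the form $\alpha$ or $\alpha+1$, with $\alpha$ an infinite limit ordinal, are made isolated.

Suppose $\alpha$ is such a limit ordinal and the segment $\alpha$ has its topology. For $i<\alpha$, $n\ge1$ and $\pi\in\{0,1\}^n$, call $(i,\pi)$ *active at $\alpha$* if for every $\beta<\alpha$ there is an $n$-tuple $t$ of distinct ordinals greater than $\beta$ with $(i,t)\in D_\alpha$. If no pair is active, make $\alpha$ and $\alpha+1$ isolated. Otherwise list the active pairs as $(i_m,\pi_m)$, $m<\omega$, each infinitely often.

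The countable space $\alpha$ is the union of an increasing sequence of compact open sets $C_m$. Its compact subsets are bounded below $\alpha$, because smaller segments are open. So we can successively choose tuples $t_m$ and compact open sets $U_{m,j}\subset\alpha$ such that

- $t_m$ has distinct entries and the same length as $\pi_m$, and $(i_m,t_m)\in D_\alpha$;
- $t_m(j)\in U_{m,j}$ and $U_{m,j}\cap C_m=\emptyset$;
- all the sets $U_{m,j}$ are pairwise disjoint.

For $\nu=0,1$, take as basic neighborhoods of $\alpha+\nu$ the sets

$$V^\nu_l=\{\alpha+\nu\}\cup\bigcup\{U_{m,j}:m\ge l,\ \pi_m(j)=\nu\},\qquad l<\omega.$$

These sets are compact and open. The enlarged space is Hausdorff, since $V^0_0\cap V^1_0=\emptyset$ and $V_l^\nu\cap C_l=\emptyset$. The construction ensures the following.

(P) If $(i,\pi)$ is active at $\alpha$, then the tuple $(\alpha+\pi(j))_j$ is the limit in $\Omega^n$ of a sequence of tuples $t$ with $(i,t)\in D_\alpha$.

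Let $E=C_0(\Omega)$. The space $\Omega$ has a base of cardinality $\aleph_1$ and has $\aleph_1$ isolated points, so $E$ has density $\aleph_1$. Compact subsets of $\Omega$ are countable, so $E^*=\ell_1(\Omega)$. We write its elements as $s=\sum s_\xi\delta_\xi$.

Given $h$, put

$$W=\{(s,c)\in\ell_1(\Omega)\times\mathbb R:\ s-c\le h\},$$

and let $B$ be the closed unit ball of $\ell_1(\Omega)\times\mathbb R$ for the sum norm. Since $W$ is weak\* closed and $B$ is weak\* compact, each set $W+\eta B$ is weak\* closed.

Consider all quadruples $(r,q,d,\eta)$, where $r\in\ell_1(\Omega)$ is finitely supported with rational coordinates, $q\in\mathbb Q^n$ for some $n\ge1$, and $d$ and $\eta>0$ are rational. Index them by the ordinals $i<\omega_1$. For the $i$th quadruple, let $Z_i$ be the set of $n$-tuples $t$ with distinct entries such that

$$\Big(r+\sum_jq_j\delta_{t(j)},\ d\Big)\in W+\eta B.\tag{15}$$

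Put $Z=\{(i,t):t\in Z_i\}$. There is a closed unbounded set of limit ordinals $\alpha$ with the following two properties.

(a) Every quadruple whose $r$ is supported in $\alpha$ has index less than $\alpha$.

(b) If $i,\beta<\alpha$ and $Z_i$ contains a tuple with all entries greater than $\beta$, then it contains one with all entries strictly between $\beta$ and $\alpha$.

Indeed, each countable segment supports only countably many quadruples, and for (b) we need only close under a choice of one tuple for each pair $(i,\beta)$. By $\diamondsuit$, fix such an $\alpha$ for which also $Z\cap(\alpha\times\alpha^{<\omega})=D_\alpha$.

For any map $\pi:\Omega\setminus\alpha\to\{0,1\}$, define a linear contraction of $\ell_1(\Omega)$ by

$$P_\pi s=\sum_{\xi<\alpha}s_\xi\delta_\xi+\sum_{\xi\ge\alpha}s_\xi\delta_{\alpha+\pi(\xi)}.$$

We claim that

$$(s,c)\in W\ \Longrightarrow\ (P_\pi s,c)\in W.\tag{16}$$

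Let $\eta>0$ be rational. Choose a quadruple $(r,q,d,\eta)$ with $r$ supported in $\alpha$, and distinct $\xi_1,\dots,\xi_n\ge\alpha$, such that $(r+\sum q_j\delta_{\xi_j},d)$ is within $\eta$ of $(s,c)$. By (a) its index $i$ is less than $\alpha$, and $(\xi_j)_j\in Z_i$. By (b) the pair $(i,(\pi(\xi_j))_j)$ is active at $\alpha$. Using (P) and passing to the weak\* limit in (15), we get

$$\Big(r+\sum_jq_j\delta_{\alpha+\pi(\xi_j)},\ d\Big)\in W+\eta B.$$

Since $P_\pi$ is a contraction, $(P_\pi s,c)\in W+2\eta B$. Letting $\eta\to0$ proves (16).

The points $\alpha$ and $\alpha+1$ have disjoint compact open neighborhoods in the segment $\alpha+2$. Hence there is $y\in E$ with $y(\alpha)=1$, $y(\alpha+1)=-1$, and $y(\xi)=0$ for $\xi>\alpha+1$. Let $U$ be the open ball of radius $1/2$ about $y$, and suppose $(v,s)\in\partial h$ with $v\in U$. Then

$$v(\alpha+1)<v(\xi)<v(\alpha)\qquad(\xi>\alpha+1).\tag{17}$$

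Put $\pi(\alpha)=0$ and $\pi(\alpha+1)=1$. For $\xi>\alpha+1$ put $\pi(\xi)=0$ if $s_\xi>0$, and $\pi(\xi)=1$ otherwise. Apply (16) with $c=s(v)-h(v)$ and evaluate at $v$. This gives

$$0\ge(P_\pi s)(v)-s(v)=\sum_{\xi>\alpha+1}s_\xi\big[v(\alpha+\pi(\xi))-v(\xi)\big].$$

By (17), every term with $s_\xi\ne0$ is strictly positive. So $s_\xi=0$ for all $\xi>\alpha+1$, and we may take for $u$ the indicator function of the isolated point $\alpha+2$. ∎

COROLLARY 3. *Consider the statement that every real Banach space of density $\aleph_1$ carries a proper lower semicontinuous convex function whose subdifferential is norm $\times\,bw^*$ dense. This statement is false under $\diamondsuit$ and true under Martin's Maximum.*

*Proof.* The first part follows from Theorem 3. Todorcevic [15] proved that under Martin's Maximum every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$. Such a basis and its coordinate functionals form a bounded fundamental biorthogonal system, so Theorem 2(ii) applies. ∎

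REMARKS. The one-sided nature of the construction cannot be avoided in general. A diffuse function has no point of continuity $y$ in its domain. Near such a point the subgradients would be bounded, so $p(y)$ would be close to $h(y)$ for every $p$ supporting $h$ nearby, and (2) would fail when $a(y)\le h(y)-1$.

Suppose now that $h$ is diffuse, densely defined and *even*. Then $\{h\le h(0)+1\}$ is a closed symmetric convex set with empty interior and dense span, and this span is not barrelled. A Banach space with a dense nonbarrelled subspace has a separable infinite-dimensional quotient [13]. So Theorem 1 with $h$ even would imply a positive answer to the separable quotient problem. According to the recent preprint [9], a negative answer is consistent with ZFC.

The device of adding steep weak\* null functionals in (5) comes from [3]. The repeated return to every earlier affine function resembles Poulsen's construction of a simplex with dense extreme points [12]. Cones associated with weak\* null sequences which are not weakly null, as in Lemma 1(b), were studied by Polyrakis and Xanthos [11]. The topology in Theorem 3 is built by the method of Ostaszewski [10] and Kunen.

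We do not know whether ZFC alone provides an infinite-dimensional Banach space, of larger density, on which no subdifferential is dense.
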